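# The Limits of Experimental Design for Spillover Effects under an Unobserved Network

Claude

*Autonomous unpublished manuscript*

## Abstract

An unobserved network biases estimates of the spillover effect in an observed network that it overlaps. The sensitivity analyses of Egami (2021) therefore require a guess at how strongly the hidden network affects outcomes. We ask when experimental design can make this guess unnecessary. Outcomes are bounded, interference is stratified, and ties lie within $J$ known clusters. The researcher knows that each studied unit has $k$ hidden neighbors and knows how many of them are also observed neighbors, but not who they are. We bound the minimax error over all designs and estimators, from both sides, by one linear program. We then solve the program for large $k$ and much larger clusters. Below an explicit overlap $\alpha_1$, the error is $J^{-\kappa/2+o(1)}$ when $\log J=o(k)$ and $J^{1+o(1)}$ units are studied. Here $\kappa$ is a ratio of two variances, capped at one. Above $\alpha_1$, no procedure improves on the trivial error without exponentially many units. When observed degrees are much larger than $k$, there is a second explicit threshold $\alpha_2>\alpha_1$. Exponentially many clusters suffice below it, and no number of clusters suffices above it.

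## 1 Introduction

Subjects in an experiment are often linked in several ways at once. A message sent on a social media platform may travel along online ties, which the researcher records, and along face-to-face ties, which she does not. Egami (2021) defines the *average network-specific spillover effect* (ANSE) to isolate the first channel. He shows that the usual estimator is biased even under randomization, because treating more online friends also treats more offline friends.

His remedy is a sensitivity analysis with two parameters. One describes the overlap between the networks, which a survey could measure. The other describes the effect of the hidden network on outcomes, which is as hard to learn as the ANSE itself. He closes by asking how surveys of the overlap could be used and how experiments on multiple networks should be designed.

In this article, we grant the researcher exact overlap counts and complete freedom of design, and we determine when she can discard the second parameter.

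In Section 2, we introduce a design that treats fewer of a unit's other cluster members when it treats more of the unit's observed neighbors. With one studied unit per cluster, this design is minimax up to a universal constant. In Section 3, we find the exact minimax exponent for large degrees. It can lie strictly between zero and the parametric value, and it drops to zero above an overlap $\alpha_1$. In Section 4, we show that when observed degrees dominate hidden degrees, approximate identification persists up to a larger overlap $\alpha_2$ and then fails completely. Section 5 evaluates these results at the contrasts that Egami studies.

Work on misspecified interference mostly takes the design as given. It bounds the bias (Weinstein and Nevo, 2023) or the effect (Schröder et al., 2026) in terms of a departure from the assumed exposure probabilities. Recent minimax theory optimizes over designs but takes the interference structure as known (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). Our design is a randomized saturation design (Hudgens and Halloran, 2008). Cortez, Eichhorn and Yu (2022) also vary saturation to do without network data, but they target the total effect under a low-degree outcome model. We know of no earlier lower bound for the ANSE that ranges over designs.

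Our tools have established sources. Reducing minimax risk to a modulus of continuity follows Donoho and Liu (1991) and Polyanskiy and Wu (2019), who also use complex analysis to locate changes of rate. Exponents that are ratios of variances are familiar from Gaussian deconvolution (Butucea and Comte, 2009). Section 4 uses weighted potential theory (Saff and Totik, 1997). When $g^H=1/2$, the boundary found there matches that of Rakhmanov (2007) for polynomials bounded at equally spaced points.

## 2 Designing Experiments with a Hidden Network

### 2.1 The Setup

There are $J$ clusters, each with $1+n+M$ units. We study $N\ge2$ *focal* units, equally many in each cluster. All units may be focal. Each focal unit has $n$ neighbors in the observed network $\mathcal G$, all in its cluster. We call the other $M$ members of the cluster its *pool*.

**Assumption 1 (Stratified Interference).** The potential outcomes of a focal unit $i$ are $Y_i(d,g,u)\in[0,1]$. Here $d$ is its own treatment, $g$ is the treated proportion of its neighbors in $\mathcal G$, and $u$ is the number of its treated neighbors in the hidden network $\mathcal U$.

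Effects may differ across units, and the two networks may interact arbitrarily. Outcomes of other units are observed and unrestricted.

**Assumption 2 (Known Counts).** Each focal unit has $k$ neighbors in $\mathcal U$. Of these, $c\ge1$ are neighbors in $\mathcal G$ and $m=k-c\ge1$ belong to its pool. The researcher knows $\mathcal G$, the clusters, $k$ and $c$, and nothing else about $\mathcal U$.

Egami's overlap is thus $\pi_{GU}=c/k$. As in his framework, ties may be directed. With one focal unit per cluster, our results also hold for undirected ties.

### 2.2 Causal Quantity of Interest

Fix $d$, a probability $p\in(0,1)$, and proportions $0\le g^L<g^H<1$ with $ng^L$ and $ng^H$ integers. Write $\Delta=g^H-g^L$. We require $c\le n\min(g^H,1-g^H)$, so that every $u\in\{0,\dots,k\}$ is attainable at $g^H$.

We identify a sequence $(P_u)$ with the polynomial $P(z)=\sum_uP_uz^u$. We write $\|P\|_1=\sum_u|P_u|$ and $\langle h,P\rangle=\sum_uh_uP_u$. Four distributions appear throughout.

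- $B_s(z)=1-s+sz$ is the Bernoulli distribution.
- $H$ and $L$ are the hypergeometric distributions of the number of treated common neighbors when a random fraction $g^H$, respectively $g^L$, of the observed neighbors is treated.
- $Z_b$ is the hypergeometric distribution of the number of treated hidden neighbors in the pool when $b$ random pool members are treated.

Under the Bernoulli($p$) design, the distribution of $u$ given $g^L$ is $F=LB_p^m$.

**Definition 1 (ANSE).** Egami's estimand for this reference design is
$$\tau=\frac1N\sum_i\sum_uF_u\{Y_i(d,g^H,u)-Y_i(d,g^L,u)\}.$$

We keep $\tau$ fixed and let the researcher run any design.

**Definition 2 (Minimax Error).** $R$ is the infimum, over all designs and estimators, of the largest root mean squared error for $\tau$ over all hidden networks and potential outcomes that satisfy Assumptions 1 and 2.

If $\mathcal U$ were observed, one could assign $u$ directly and obtain error $J^{-1/2}$ at any overlap. At the other extreme, one can estimate the mean outcome at $g^L$ and guess $1/2$ for the mean at $g^H$. This gives error $1/2+o(1)$, which we call *trivial*.

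### 2.3 Estimation

At exposure $g^H$, the researcher can produce the distributions $D_b=HZ_b$ of $u$, for $b=0,\dots,M$. She needs $F$. Given real weights $w=(w_b)$, the *offset design* proceeds independently in each cluster. It selects a random focal unit $i$, assigns it $d$, and tosses a fair coin between two arms.

- **Low arm.** Treat $ng^L$ random observed neighbors, and treat pool members independently with probability $p$. Record $-2(Y_i-\frac12)$.
- **High arm.** Treat $ng^H$ random observed neighbors. Draw $b$ with probability $|w_b|/\|w\|_1$ and treat $b$ random pool members. Record $2\|w\|_1\operatorname{sign}(w_b)(Y_i-\frac12)$, or zero if $w=0$.

The estimator is the average of the $J$ records. We choose $w$ by the linear program
$$
\begin{aligned}
\omega(\varepsilon)&=\min_w\Big\{\Big\|F-\sum_bw_bD_b\Big\|_1+\varepsilon\|w\|_1\Big\}\\
&=\max\big\{\langle h,F\rangle:\ |h_u|\le1\text{ for all }u,\ \ |\langle h,D_b\rangle|\le\varepsilon\text{ for all }b\big\}.
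\end{aligned}\tag{1}
$$
The two forms agree by linear programming duality.

**Theorem 1 (Optimality of the Offset Design).** Under Assumptions 1 and 2, for every $w$ and every $\varepsilon\in[0,1]$,
$$
\frac{\omega(\varepsilon)}2(1-\varepsilon^2)^{N/2}-\frac1{2\sqrt N}\ \le\ R\ \le\ \frac12\Big\|F-\sum_bw_bD_b\Big\|_1+\frac{\|w\|_1+1}{\sqrt{2J}}.\tag{2}
$$
The offset design achieves the upper bound. Moreover,
$$\tfrac18\,\omega(N^{-1/2})\le R\le\sqrt2\,\omega(J^{-1/2}),$$
and $R\to\omega(0)/2$ as $J\to\infty$ with $n,M,k,c$ fixed.

The proof is in Appendix A.2. The quantity $\omega(0)$ measures the uncertainty that remains with unlimited data.

## 3 Exact Minimax Exponent

We now solve (1) for large degrees.

**Assumption 3 (Large Degrees).** With $p,g^H,g^L$ fixed, $k\to\infty$, $c/k\to\alpha\in(0,1)$, $c/n\to\rho$ and $m/M\to0$.

Moving from $g^L$ to $g^H$ treats $c\Delta$ more hidden neighbors on average. To cancel this shift, the pool saturation must fall from $p$ to
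$$p_*=p-\frac{\alpha\Delta}{1-\alpha},\qquad\text{which is positive exactly when}\qquad\alpha<\alpha_1:=\frac p{p+\Delta}.$$
Once the means agree, the variances of $u$ in the two arms, divided by $k$, tend to
$$
\begin{aligned}
v_L&=\alpha(1-\rho)g^L(1-g^L)+(1-\alpha)p(1-p),\\
v_H&=\alpha(1-\rho)g^H(1-g^H)+(1-\alpha)p_*(1-p_*).
\end{aligned}
$$

**Theorem 2 (Minimax Exponent).** Let Assumptions 1–3 hold and $J\to\infty$.

(a) If $\alpha<\alpha_1$, $\log J=o(k)$ and $N=J^{1+o(1)}$, then
$$R=J^{-\kappa/2+o(1)},\qquad\kappa=\min\{1,\ v_L/v_H\}.$$
If in addition $v_L>v_H$, then $R=O(J^{-1/2})$.

(b) If $\alpha>\alpha_1$, there is $\delta>0$ such that $R\to1/2$ whenever $N\le e^{\delta k}$.

(c) For every $\alpha\in(0,1)$, if the Bernoulli($p$) design is used and $\log N=o(k)$, every estimator has worst-case error at least $1/2-o(1)$.

The proof is in Appendices A.3 and A.4. The theorem has three implications.

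First, below $\alpha_1$ the ANSE can be estimated consistently with no linearity assumption and no parameter for the strength of the hidden spillover. Part (c) shows that the change of design is essential.

Second, the hidden network can still reduce the rate. If $v_H<v_L$, mixing over saturations widens the high-arm distribution to match $F$. If $v_H>v_L$, that distribution must be narrowed, which requires large weights of both signs. When $\rho=0$,
$$v_L-v_H=\alpha\Delta\,(g^H+g^L-p-p_*),$$
so the exponent is below the parametric value exactly when $p+p_*>g^H+g^L$.

Third, the lower bounds grant exact knowledge of $k$ and $c$. No survey of these counts can circumvent them.

## 4 The Limit of Identification

Above $\alpha_1$, cancelling the shift would require a negative saturation. With enough data, signed weights can extrapolate in that direction, but only so far. Let $\gamma=2g^H-1$ and define
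$$
\bar x(\alpha)=\alpha g^L+(1-\alpha)p,\qquad
x^*(\alpha)=\begin{cases}\alpha\max(\gamma,0),&\alpha\le|\gamma|,\\[3pt]
\tfrac12\Big\{1+\alpha\gamma-\sqrt{(1-\alpha^2)(1-\gamma^2)}\Big\},&\alpha>|\gamma|.\end{cases}
$$
The distribution $F$ concentrates near $u=\bar xk$. The proof shows that extrapolation reaches down to $u=x^*k$.

The function $x^*$ is convex and nonlinear, with $x^*(0)=0$ and $x^*(1)=g^H$. Hence $\bar x=x^*$ has a unique solution $\alpha_2\in(0,1)$. Also $x^*(\alpha_1)<\alpha_1g^H=\bar x(\alpha_1)$, so $\alpha_2>\alpha_1$.

**Theorem 3 (Identification Threshold).** Let Assumptions 1–3 hold with $\rho=0$.

(a) If $\alpha<\alpha_2$, there are $\delta,C>0$ such that, for large $k$, $\omega(0)\le e^{-\delta k}$, and $R\le e^{-\delta k}$ whenever $J\ge e^{Ck}$.

(b) If $\alpha>\alpha_2$, then $\omega(0)\to1$. Thus $R\to1/2$ however fast $J\to\infty$.

The proof is in Appendices A.5 and A.6. The condition $\rho=0$ describes, for example, people with far more online than offline friends.

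Between the thresholds, the ANSE is identified up to exponentially small error, yet learning it takes exponentially many units. Above $\alpha_2$, no design or sample size gives nontrivial accuracy. Some further information, such as Egami's outcome parameter, is then indispensable.

## 5 Illustration

We evaluate the formulas at Egami's two contrasts, taking $p=1/2$ and $\rho=0$. These are large-degree limits and not reanalyses of his data.

| Contrast $(g^H,g^L)$ | $\alpha_1$ | $\alpha_2$ | $R$ at $\alpha=1/2$, in the regime of Theorem 2(a) |
|---|---|---|---|
| $(0.6,\,0.4)$, Twitter simulation | $5/7\approx0.71$ | $\sqrt{6/7}\approx0.93$ | $O(J^{-1/2})$ |
| $(0.2,\,0)$, insurance experiment | $5/7\approx0.71$ | $2/\sqrt5\approx0.89$ | $J^{-25/74+o(1)}$ |

For the first contrast, the parametric rate holds at every overlap below $5/7$. This covers all the positive overlaps in Egami's simulation. The second contrast has the same $\Delta$ and the same $\alpha_1$, but a slower rate. At the small degrees of a village survey, one should solve (1) directly.

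## 6 Concluding Remarks

With known counts and clustered ties, design can replace assumptions about the hidden spillover over a wide range of overlaps. We have located the end of that range and the best exponent within it.

Several questions remain open. We do not treat the boundary points $\alpha_1$ and $\alpha_2$, or the identification threshold for $\rho>0$. We do not determine the best constant $C$ in Theorem 3. Finally, the offset design uses exact counts for a single hidden network, and it would be useful to know the cost of misreported counts.

# Supplementary Appendix

## A Proofs

The positive constants $C$ and $\delta$ may change between lines. They may depend on auxiliary constants, but not on $k$ or $\varepsilon$. Asymptotic inequalities hold for large $k$. We write $y=x+i\theta$.

### A.1 Preliminaries

The factorization below is classical (Vatutin and Mikhailov, 1982).

**Lemma 1.** $H$, $L$ and $Z_b$ are products of factors $B_s$ with $s\in[0,1]$. For $H=\prod_{j=1}^cB_{g_j}$,
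$$\frac1c\sum_j(g_j-g^H)^2=g^H(1-g^H)\frac{c-1}{n-1},$$
and likewise for $L$.

**Proof.** Let the $g_j$ be the roots of the $(n-c)$th derivative of $(t-1)^{ng^H}t^{n-ng^H}$. They lie in $[0,1]$ by Rolle's theorem. Their $l$th elementary symmetric function is $\binom cl\binom{ng^H}l/\binom nl$, which is the $l$th binomial moment of $H$. Hence $H(1+z)=\prod_j(1+g_jz)$. The identity follows from the hypergeometric mean and variance. The same argument applies to $L$ and $Z_b$. $\square$

Let $P$ be a product of $O(k)$ such factors, with mean $\mu_P$ and variance $V_P$. Hoeffding's inequality applies to $P$. Working factor by factor also gives
$$
\log P(e^y)=\mu_Py+\tfrac12V_Py^2+O(k|y|^3)\quad(|y|\le\tfrac12),\qquad
|P(e^{i\theta})|\le e^{-V_P(1-\cos\theta)}.\tag{A1}
$$

Each $B_s^m$ is a binomial mixture of the $Z_b$. Therefore
$$
q=\int_0^1B_s^m\,d\nu(s)\quad\Longrightarrow\quad Hq=\sum_bw_bD_b\ \text{ for some }w\text{ with }\|w\|_1\le\int|d\nu|.\tag{A2}
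$$
The $B_s^m$ span the polynomials of degree at most $m$, so $\omega(0)=\min_{\deg q\le m}\|F-Hq\|_1$.

For a small fixed $\theta_0>0$, let
$$I=\{e^{i\theta}:|\theta|<\theta_0\},\qquad\Gamma=\{e^y:|y|=\theta_0\}.$$
Call a function on the unit circle *negligible* if it is bounded by $e^{-\delta k}\{1+\int_\Gamma|d\zeta|/|\zeta-z|\}$. The expression in braces is integrable over $|z|=1$, because $\Gamma$ crosses the circle transversally. Thus the Fourier coefficients of a negligible function with indices $0,\dots,k$ have exponentially small $\ell_1$ norm. By (A1), $F\mathbf 1_{I^c}$ is negligible.

### A.2 Proof of Theorem 1

**Upper bound.** Let $h^H_i$ and $h^L_i$ be the vectors $Y_i(d,g^H,\cdot)-\frac12$ and $Y_i(d,g^L,\cdot)-\frac12$. The estimator has expectation
$$\frac1N\sum_i\Big\{\Big\langle h_i^H,\sum_bw_bD_b\Big\rangle-\langle h_i^L,F\rangle\Big\}.$$
Its bias is therefore at most $\frac12\|F-\sum_bw_bD_b\|_1$. The records are independent, with second moments at most $(\|w\|_1^2+1)/2$. This proves the upper bound in (2). Taking $h\equiv\varepsilon$ in (1) shows that $\omega(\varepsilon)\ge\varepsilon$, and so $R\le\sqrt2\,\omega(J^{-1/2})$.

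**Lower bound.** Let $h$ attain the maximum in (1), and draw a fair sign $S$. Independently for each focal unit, draw its hidden neighbors uniformly subject to the counts, and draw $\xi_i$ uniformly from $[0,1]$. Set
$$Y_i(d,g^H,u)=\mathbf 1\{\xi_i\le(1+Sh_u)/2\},$$
and set all other potential outcomes to zero.

Given $S$ and any assignment, the observed outcomes are independent. A focal unit at $(d,g^H)$ with $b$ treated pool members has a Bernoulli outcome with mean $(1+S\langle h,D_b\rangle)/2$. All other outcomes are zero. Under every design, the data distributions $P_\pm$ given $S=\pm1$ thus have affinity
$$\int\sqrt{P_+P_-}\ge(1-\varepsilon^2)^{N/2}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{Var}(S\mid\text{data})=\int\frac{2P_+P_-}{P_++P_-}\ge\Big(\int\sqrt{P_+P_-}\Big)^2.$$
Every estimator is therefore at $L^2$ distance at least $\frac12\omega(\varepsilon)(1-\varepsilon^2)^{N/2}$ from $(1+S\omega(\varepsilon))/2$. Given $S$, the estimand $\tau$ is an average of $N$ independent $[0,1]$ variables with this mean. The triangle inequality gives the lower bound in (2).

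Next let $Y_i(d,g^H,\cdot)$ and $Y_i(d,g^L,\cdot)$ be independent fair bits, constant in $u$. At most one bit per unit is observed, so $R\ge1/(2\sqrt N)$. With $\varepsilon=N^{-1/2}$ we have $(1-\varepsilon^2)^{N/2}\ge1/2$, and (2) gives $R\ge\omega(\varepsilon)/4-R$.

Finally, the limit $\omega(0)/2$ follows from (2) with $\varepsilon=0$ and $w$ optimal for $\omega(0)$. $\square$

### A.3 Proof of Theorem 2(a): Upper Bound

By Theorem 1, the exponent follows if $\omega(\varepsilon)=\varepsilon^{\kappa+o(1)}$ whenever $\varepsilon\to0$ and $\log(1/\varepsilon)=o(k)$.

Let $\bar u=cg^L+mp$ be the mean of $F$. Put $s_0=p-c\Delta/m$, so that $s_0\to p_*$ and $HB_{s_0}^m$ also has mean $\bar u$. Fix a small $\eta>0$. By (A1), there are $\sigma,\theta_0>0$ with $[s_0-\sigma,s_0+\sigma]\subset(0,1)$ such that, for $|s-s_0|\le\sigma$ and $|y|\le2\theta_0$,
$$
\begin{aligned}
\log\Big|\frac F{HB_s^m}(e^y)\Big|&\le-m(s-s_0)x+\tfrac k2(v_L-v_H)(x^2-\theta^2)+\tfrac k2\eta|y|^2,\\
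\log|F(e^y)|&\le\bar ux+\tfrac k2v_L(x^2-\theta^2)+\tfrac k2\eta|y|^2.
\end{aligned}
$$

**Step 1: A frequency cutoff.** Fix a large $\Lambda$ and set
$$K=\Big\lceil\frac{2\Lambda\log(1/\varepsilon)}{\max(v_L,v_H)}\Big\rceil=o(k),\qquad
\chi(y)=e^{\Lambda ky^2}\sum_{j=0}^K\frac{(-\Lambda ky^2)^j}{j!}.$$
For $0<t_1\le1\le t_2$, termwise comparison with the exponential series gives
$$
|\chi|\le t_1^{-K}e^{\Lambda k\{(1+t_1)x^2-(1-t_1)\theta^2\}},\qquad
|1-\chi|\le t_2^{-K}e^{\Lambda k\{(1+t_2)x^2+(t_2-1)\theta^2\}}.
$$
Choose
$$t_1=1-\frac{(v_H-v_L)_++3\eta}{2\Lambda},\qquad t_2=1+\frac{v_L-3\eta}{2\Lambda},$$
and let $Q(e^y)=\chi(y)F(e^y)/H(e^y)$. For a constant $C_1$,
$$|(Q/B_s^m)(e^y)|\le t_1^{-K}\exp\{-m(s-s_0)x+C_1kx^2-\eta k\theta^2\},\tag{A3}$$
$$|(1-\chi(y))F(e^y)|\le t_2^{-K}\exp\{\bar ux+C_1kx^2-\eta k\theta^2\}.\tag{A4}$$
Shrink $\theta_0$ so that $(C_1+\eta)\theta_0\le\sigma m/k$.

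We use the following estimate twice. If $\psi$ is analytic on $|y|\le2\theta_0$ and $|\psi(y)|\le\exp(\lambda x+C_1kx^2-\eta k\theta^2)$ for a real $\lambda$, then
$$\Big|\int_{-\theta_0}^{\theta_0}\psi(i\theta)\,d\theta\Big|\le C\big(k^{-1/2}e^{-|\lambda|/\sqrt k}+e^{-\delta k}\big).\tag{A5}$$
To see this, move the segment to $x=-\operatorname{sign}(\lambda)/\sqrt k$. The two connecting pieces give the second term.

**Step 2: The weights.** For $s$ between $s_\pm=s_0\pm\sigma$, define
$$\nu(s)=\frac{m+1}{2\pi i}\int_I\frac{Q(\zeta)}{B_s(\zeta)^{m+2}}\,d\zeta,\qquad q=\int_{s_-}^{s_+}B_s^m\,\nu(s)\,ds.$$
The function $\nu$ is real by conjugation symmetry. By (A3) and (A5),
$$|\nu(s)|\le Cm\,t_1^{-K}\big(k^{-1/2}e^{-m|s-s_0|/\sqrt k}+e^{-\delta k}\big),$$
so $\int|\nu|\le Ct_1^{-K}$.

**Step 3: The bias.** Put $r_s=B_s(z)/B_s(\zeta)$. Direct differentiation gives
$$\partial_s\,r_s^{m+1}=(m+1)(z-\zeta)\frac{B_s(z)^m}{B_s(\zeta)^{m+2}}.$$
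Integrating over $s$, we obtain
$$q(z)=\frac1{2\pi i}\int_IQ(\zeta)\,\frac{1-r_{s_+}^{m+1}}{\zeta-z}\,d\zeta-\frac1{2\pi i}\int_IQ(\zeta)\,\frac{1-r_{s_-}^{m+1}}{\zeta-z}\,d\zeta.$$
Both integrands have removable singularities at $\zeta=z$. Deform the first path to the half $\Gamma_+$ of $\Gamma$ where $x\ge0$, and the second to the half $\Gamma_-$ where $x\le0$.

For $|z|=1$ off $\Gamma$, the two terms with numerator $1$ combine to $Q(z)\mathbf 1_I(z)$ by Cauchy's formula. On $\Gamma_\pm$, (A3) and the choice of $\theta_0$ give
$$|Q/B_{s_\pm}^m|\le t_1^{-K}e^{-\eta k\theta_0^2}\le e^{-\delta k}.$$
Also $|H(z)B_s(z)^{m+1}|\le1$. The remaining terms, multiplied by $H(z)$, are therefore negligible. Hence
$$F-Hq=(1-\chi)F\,\mathbf 1_I+\text{negligible}.$$
By (A4) and (A5), the $u$th Fourier coefficient of the first term is at most $Ct_2^{-K}(k^{-1/2}e^{-|u-\bar u|/\sqrt k}+e^{-\delta k})$. Summing over $u$ and using (A2) yields
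$$\omega(\varepsilon)\le C\big(t_2^{-K}+\varepsilon\,t_1^{-K}\big)+e^{-\delta k}.$$
Up to constants, the first two terms are powers of $\varepsilon$. As $\Lambda\to\infty$, both exponents tend to $(v_L-3\eta)/\max(v_L,v_H)$. Since $\eta$ is arbitrary, $\omega(\varepsilon)\le\varepsilon^{\kappa-o(1)}$.

If $v_L>v_H$, take instead $\chi\equiv1$ and $3\eta<v_L-v_H$. Then (A3) holds without the factor $t_1^{-K}$, and $F-Hq$ is negligible. This gives $\omega(\varepsilon)\le C\varepsilon+e^{-\delta k}$, and hence $R=O(J^{-1/2})$. $\square$

### A.4 Proof of Theorem 2: Lower Bounds

**Part (a).** We construct an oscillating $h$ that is feasible in (1). Fix small $\eta,\sigma>0$ and a large $\Lambda$. Put $\ell=\lfloor\sigma k\rfloor$ and $u_0=\lfloor\bar u\rfloor$, and let
$$\varphi(u)=2\Big(1-\frac{|u-u_0|}{2\ell}\Big)_+-\Big(1-\frac{|u-u_0|}{\ell}\Big)_+.$$
This function takes values in $[0,1]$. It equals $1$ within distance $\ell$ of $u_0$ and vanishes from distance $2\ell$ on. Fejér kernels are probability densities, so $\varphi(u)$ is the integral of $e^{i\xi u}$ against a complex measure of total variation at most $3$.

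Let $\Xi$ be a centered binomial variable with parameters $2\lceil2\Lambda k\rceil$ and $1/2$. Its variance is at least $\Lambda k$. Define $\theta>0$ by
$$3\exp\{-(v_H-2\eta)k\theta^2/2\}=\varepsilon,$$
so that $\theta\to0$. Set
$$h_u=\cos\{\theta u-\arg F(e^{i\theta})\}\ \mathbb E\,\varphi(u+\Xi).$$
By Hoeffding's inequality and (A1),
$$\langle h,F\rangle\ge|F(e^{i\theta})|-e^{-\delta k}\ge e^{-(v_L+\eta)k\theta^2/2}-e^{-\delta k}.$$

We now check feasibility. If the mean of $D_b$ is at least $3\ell$ from $u_0$, Hoeffding's inequality gives $|\langle h,D_b\rangle|\le e^{-\delta k}\le\varepsilon$.

Otherwise $b/M=s_0+O(\sigma)$. Since $m/M\to0$, the variance of $D_b$ is then at least $V_1=(v_H-\eta)k$, provided $\sigma$ is small. With $V_2=\Lambda k$, (A1) gives
$$|\langle h,D_b\rangle|\le3\sup_\xi\exp\{-V_1(1-\cos(\theta+\xi))-V_2(1-\cos\xi)\}.$$
For every $\xi$,
$$V_1(1-\cos(\theta+\xi))+V_2(1-\cos\xi)\ge V_1+V_2-|V_1e^{i\theta}+V_2|\ge\frac{V_1V_2}{V_1+V_2}(1-\cos\theta).$$
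For large $\Lambda$, the last quantity is at least $(v_H-2\eta)k\theta^2/2$. Thus $h$ is feasible, and
$$\omega(\varepsilon)\ge(\varepsilon/3)^{(v_L+\eta)/(v_H-2\eta)}-e^{-\delta k}.$$
Together with $\omega(\varepsilon)\ge\varepsilon$, this proves $\omega(\varepsilon)\ge\varepsilon^{\kappa+o(1)}$.

**Part (b).** If $\alpha>\alpha_1$, choose $x_1$ with $\bar x<x_1<\alpha g^H$, and let $h_u=\mathbf 1\{u\le x_1k\}$. Hoeffding's inequality gives $\langle h,F\rangle\to1$ and
$$0\le\langle h,D_b\rangle\le\langle h,H\rangle\le e^{-\delta k}\quad\text{for all }b.$$
Apply (2) with $\varepsilon=e^{-\delta k}$ for the lower bound, and with $w=0$ for the upper bound.

**Part (c).** Use the same form of $h$, now with $\bar x<x_1<\alpha g^H+(1-\alpha)(p-\eta)$ for a small $\eta$. Under the Bernoulli design, with probability at least $1-Ne^{-2\eta^2M}\to1$, every focal unit has $b\ge(p-\eta)M$. For these $b$, we have $0\le\langle h,D_b\rangle\le e^{-\delta k}$. The affinity in Appendix A.2 therefore tends to one, and the argument there gives the claim. $\square$

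### A.5 Lemma: An Equilibrium Measure

Write $g=g^H$ and $\beta=|\gamma|$, and let
$$a(\theta)=|B_g(e^{i\theta})|^{-2}=\{\cos^2(\theta/2)+\beta^2\sin^2(\theta/2)\}^{-1}\ge1.$$
Let $\mu$ be the measure $f(\theta)\,d\theta/2\pi$ on the unit circle, with continuous density
$$
f=\begin{cases}1-\alpha\beta a,&\alpha\le\beta,\\[3pt]
\sqrt{(1-\alpha^2a)(1-\beta^2a)}\ \ \text{where }\alpha^2a<1,\text{ and }0\text{ elsewhere},&\alpha>\beta.\end{cases}
$$
Let $\Sigma$ be its support and $\Pi_\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$ its potential, which is continuous. Define
$$X_\pm(\theta)=\tfrac12\{1+\alpha\gamma a(\theta)\pm f(\theta)\}.$$

**Lemma 2.** The measure $\mu$ has mass $1-\alpha$. For a suitable constant $C_0$, the function $\Phi=\alpha\log|B_g|+\Pi_\mu+C_0$ has the following properties.

(i) On the unit circle, $\Phi\le0$, with equality exactly on $\Sigma$.

(ii) As $x\to0^\pm$, $\Phi(e^{x+i\theta})=\Phi(e^{i\theta})+xX_\pm(\theta)+o(|x|)$, uniformly on compact sets where $a$ is finite.

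(iii) $X_-(\theta)\ge X_-(0)=x^*(\alpha)$ on $\Sigma$, and $X_+(0)>\bar x(\alpha)$.

**Proof.** (i) Suppose $\alpha\le\beta$. Then $\beta a$ is the Poisson kernel at $z_*=-(1-\beta)/(1+\beta)$, and $\Sigma$ is the whole circle. So $\mu$ has mass $1-\alpha$, and $\Pi_\mu(z)=-\alpha\log|z-z_*|$ on the circle. There $|B_g(z)|$ is proportional to $|z-z_*|$, which proves (i).

Suppose $\alpha>\beta$. Substitute $t=\tan(\theta/2)$ and put
$$A^2=\frac{1-\alpha^2}{\alpha^2-\beta^2},\qquad K_0^2=(1-\beta^2)(\alpha^2-\beta^2).$$
Then $\mu$ becomes the measure $\tilde\mu$ on $[-A,A]$ with density
$$\frac{K_0\sqrt{A^2-t^2}}{\pi(1+t^2)(1+\beta^2t^2)}.$$
With the branch $\sqrt{t^2-A^2}\sim t$ at infinity, we claim that
$$\int\frac{d\tilde\mu(t')}{t-t'}=\frac t{1+t^2}-\frac{\alpha\beta^2t}{1+\beta^2t^2}-\frac{K_0\sqrt{t^2-A^2}}{(1+t^2)(1+\beta^2t^2)}.\tag{A6}$$
The poles on the right cancel, because $K_0\sqrt{1+A^2}=1-\beta^2$ and $K_0\sqrt{1+\beta^2A^2}=\alpha(1-\beta^2)$. The right side has the required jump across $[-A,A]$, and it is asymptotic to $(1-\alpha)/t$. This proves (A6) and gives the mass.

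Up to an additive constant, $\Phi(e^{i\theta})$ equals the even function
$$\int\log|t-t'|\,d\tilde\mu(t')+\tfrac\alpha2\log(1+\beta^2t^2)-\tfrac12\log(1+t^2).$$
By (A6), its derivative is zero on $(-A,A)$ and negative for $t>A$. This proves (i).

(ii) We have $\partial_x\log|B_g(e^{x+i\theta})|=(1+\gamma a)/2$ at $x=0$. Next,
$$|e^{x+i\theta}-e^{i\phi}|^2=4e^x\{\sinh^2(x/2)+\sin^2((\theta-\phi)/2)\}.$$
Hence $\Pi_\mu(e^{x+i\theta})-\Pi_\mu(e^{i\theta})$ equals
$$\frac{(1-\alpha)x}2+\int\frac12\log\Big\{1+\frac{\sinh^2(x/2)}{\sin^2((\theta-\phi)/2)}\Big\}f(\phi)\frac{d\phi}{2\pi}.$$
The kernel is nonnegative and has mass $|x|/2$, as the case $f\equiv1$ shows. It is $O(x^2)$ away from $\phi=\theta$. The integral is therefore $|x|f(\theta)/2+o(|x|)$.

(iii) If $\alpha\le\beta$, then $X_-=\alpha\max(\gamma,0)\,a$. If $\alpha>\beta$, then on $\Sigma$,
$$X_-=\tfrac12\big[1-\cos\{\arcsin(\alpha\sqrt a)+\arcsin(\gamma\sqrt a)\}\big].$$
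The angle lies in $[0,\pi]$ and increases with $a$, because $\alpha>|\gamma|$. In both cases the minimum is at $a=1$ and equals $x^*$. Finally, $f(0)=\max f\ge1-\alpha$, so $X_+(0)\ge\alpha g+1-\alpha>\bar x$. $\square$

### A.6 Proof of Theorem 3

Since $\rho=0$, Lemma 1 gives $c^{-1}\sum_j(g_j-g)^2\to0$. This has two consequences.

- $k^{-1}\log|H|\to\alpha\log|B_g|$ uniformly on compact subsets of $\mathbb C\setminus(-\infty,0]$.
- $|H|^{1/c}\le|B_g|+o(1)$ uniformly on bounded sets, by the arithmetic–geometric mean inequality.

Similarly, near $z=1$,
$$k^{-1}\log|F|\to\Theta:=\alpha\log|B_{g^L}|+(1-\alpha)\log|B_p|.$$

**Part (a).** Here $X_-(0)<\bar x<X_+(0)$, and $1$ is interior to $\Sigma$. We have
$$\Theta(e^y)=\Theta(e^{i\theta})+x\{\bar x+O(|y|)\},$$
and $\Theta(e^{i\theta})<0$ for small $\theta\ne0$. By Lemma 2, we can therefore choose $\theta_0$ so small that $\Phi>\Theta$ on $\Gamma$. Write $\min_\Gamma(\Phi-\Theta)=5\delta_0$.

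Delete the mass of $\mu$ on two short arcs around $e^{\pm i\theta_0}$, and call the result $\mu'$. Since $f$ is bounded, the arcs can be chosen so that $|\Pi_{\mu'}-\Pi_\mu|\le\delta_0$ on $|z|\le2$.

Choose at most $m$ points $\zeta_j$ in the support of $\mu'$ whose counting measure, divided by $k$, converges weakly to $\mu'$. Put $\Omega(z)=e^{kC_0}\prod_j(z-\zeta_j)$. Then $k^{-1}\log|\Omega|\to\Pi_{\mu'}+C_0$ uniformly on $\Gamma$, which avoids that support. On the unit circle, truncating the logarithm from below gives $k^{-1}\log|\Omega|\le\Pi_{\mu'}+C_0+o(1)$ uniformly. Consequently,
$$|H\Omega|\le e^{2\delta_0k}\ \text{ on }|z|=1,\qquad\Big|\frac F{H\Omega}\Big|\le e^{-3\delta_0k}\ \text{ on }\Gamma.$$

Define the polynomial
$$q(z)=\frac1{2\pi i}\oint_\Gamma\frac{F(\zeta)}{H(\zeta)}\Big\{1-\frac{\Omega(z)}{\Omega(\zeta)}\Big\}\frac{d\zeta}{\zeta-z},$$
which has degree less than $m$. For $|z|=1$ off $\Gamma$, Cauchy's formula gives
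$$F(z)-H(z)q(z)=F(z)\mathbf 1_{I^c}(z)+\frac{H(z)\Omega(z)}{2\pi i}\oint_\Gamma\frac{F(\zeta)}{H(\zeta)\Omega(\zeta)}\frac{d\zeta}{\zeta-z}.$$
This is negligible. Taking real parts of the coefficients of $q$, we obtain $\|F-Hq\|_1\le e^{-\delta k}$.

It remains to bound the weights. The defining integral gives $|q|\le e^{Ck}$ on $|z|=3$, so $\|q\|_1\le e^{Ck}$. The term $\binom mjz^j$ is the coefficient of $t^j$ in
$$(1+tz)^m=(1+t)^mB_{t/(1+t)}(z)^m.$$
Extract it by Lagrange interpolation at $t=0,1/m,\dots,1$, where the basis polynomials have coefficients at most $(4e)^m$. This represents $q$ as in (A2) with $\|w\|_1\le e^{Ck}$. Inequality (2) completes part (a).

**Part (b).** Choose $\bar x<x_1<x_2<x^*$. Let $\psi=Hq$ with $\deg q\le m$. If $\|\psi\|_1>2$, then $\|F-\psi\|_1>1$. We may thus assume $\|\psi\|_1\le2$, so that $|\psi|\le2$ on the unit circle.

We claim that for some fixed $r<1$, uniformly in $\psi$,
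$$|\psi(z)|\le r^{x_2k}\qquad\text{on }|z|=r.\tag{A7}$$
Cauchy's estimate then gives $|\psi_u|\le r^{(x_2-x_1)k}$ for $u\le x_1k$. Since $F$ puts mass $1-o(1)$ on these $u$, we get $\|F-\psi\|_1\ge1-o(1)$. Hence $\omega(0)\to1$, and (2) with $\varepsilon=0$ and $w=0$ gives $R\to1/2$.

To prove (A7), first let $\alpha\le\beta$. As $x^*>0$, we have $\gamma>0$. All but $o(k)$ of the factors of $H$ vanish within $o(1)$ of $z_*=-(1-g)/g$, which lies in the open unit disc. Dividing $\psi$ by the corresponding Blaschke factors gives, on $|z|=r$,
$$k^{-1}\log|\psi(z)|\le\alpha\log\frac{r+|z_*|}{1+r|z_*|}+o(1).$$
As $r\uparrow1$, the main term is $\alpha\gamma\log r+o(1-r)$. Since $\alpha\gamma=x^*>x_2$, (A7) follows.

Now let $\alpha>\beta$. The arc $\Sigma$ avoids $-1$. On $\Sigma$, Lemma 2(i) gives
$$\log|q|\le\log2-\log|H|=k(\Pi_\mu+C_0)+o(k).$$
The function $m^{-1}\log|q|-(\Pi_\mu+C_0)/(1-\alpha)$ is thus at most $o(1)$ on $\Sigma$. It is subharmonic off $\Sigma$ and bounded above at infinity. By the maximum principle, it is at most $o(1)$ everywhere. Combining this with the upper bound on $|H|$ yields
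$$\max_{|z|=r}k^{-1}\log|\psi|\le\max_{|z|=r}\Phi+o(1).$$

Choose $x_3\in(x_2,x^*)$. By Lemma 2, for $e^{i\theta}$ in a small neighborhood of $\Sigma$,
$$\Phi(re^{i\theta})\le x_3\log r+o(1-r)$$
uniformly as $r\uparrow1$. For the remaining $\theta$, Lemma 2(i) and the continuity of $e^\Phi$ give $\Phi(re^{i\theta})\le-\delta$ when $r$ is near one. Hence $\max_{|z|=r}\Phi<x_2\log r$ for some $r<1$, which proves (A7). $\square$
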